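# On the grid equilibria of the Competitive Learning Vector Quantization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the examples have independent coordinates, every product of scalar equilibria is an equilibrium of the Competitive Learning Vector Quantization algorithm. We determine the formats $n_1\times\cdots\times n_d$ for which such a grid can be a local minimum of the distortion when the marginals are ln-concave. Over all dimensions there are exactly eight, and the largest has 16 points. Any other grid is a saddle point with a positive proportion of unstable directions, and an optimal vector quantizer beats it by a universal factor. The proof rests on two sharp inequalities between adjacent cells of a scalar quantizer. We also settle the $3\times3$ grid of the square, left undecided by Fort and Pagès: it is a degenerate strict local minimum. Without ln-concavity every format occurs.

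The Competitive Learning Vector Quantization (VQ) algorithm with $N$ prototypes is the stochastic gradient descent of the *distortion*

$$E_N^\mu(x_1,\dots,x_N):=\int_{\mathbb R^d}\min_{1\le i\le N}\|\xi-x_i\|^2\,\mu(d\xi),$$

where $\mu$ is the distribution of the examples. We call *equilibrium* an $N$-tuple of distinct points whose Voronoi cells have positive mass and have these points as their means. On the real line a ln-concave density has only one ordered equilibrium, which is the optimal quantizer. See Trushkin [10], Kieffer [6], and Lamberton and Pagès [7] for a proof by the Mountain pass Lemma.

To explain why this does not extend to higher dimension, Lamberton and Pagès consider $\mu=\mu^1\otimes\cdots\otimes\mu^d$ (with $d=2$). If $x^k$ is an equilibrium of $\mu^k$ with $n_k$ points, then the *grid* $x=x^1\otimes\cdots\otimes x^d$ is an equilibrium of $\mu$ with $N=n_1\cdots n_d$ points. We call $n_1\times\cdots\times n_d$ its *format*. They report from simulations that grids are usually saddle points. Our question is: *under their own assumption of ln-concavity, what are all the exceptions?*

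The closest earlier work is that of Fort and Pagès [4], who computed the Hessian and applied it to grids. As reported in the survey [3, Theorem 10], a grid of the unit square is stable when $n_1,n_2\le2$ and unstable otherwise, the format $3\times3$ being undecided. This should be read as a result on the uniform distribution (cf. [8, Appendix]). It is worded for all positive densities in [3], but the counter-example below rules out that generality. For infinite lattices and a flat density, Agrell and Allen [1] proved that a product is never locally optimal, by sliding its layers along each other.

We also slide layers. In a finite grid this has a cost, since each layer leaves its own optimal position, and the problem is to compare cost and gain uniformly over the marginals and their scales. The uniform distribution is not the extreme case: the format $2\times5$ is unstable in every rectangle, but stable for suitable ln-concave marginals.

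## 1 The main result

Throughout, $d\ge2$ and every $n_k\ge2$. A density is *ln-concave* if $\ln f:\mathbb R\to[-\infty,+\infty)$ is concave. A format is *exceptional* if, up to order, it is one of

$$2\times2,\quad 2\times3,\quad 2\times4,\quad 2\times5,\quad 3\times3,\quad 2\times2\times2,\quad 2\times2\times3,\quad 2\times2\times2\times2 .$$

**Theorem 1** *Let $\mu=\mu^1\otimes\cdots\otimes\mu^d$ have ln-concave marginal densities, and let $x$ be a grid with $N$ points. Then $E_N^\mu(x+u)=E_N^\mu(x)+Q(u)+o(\|u\|^2)$ for a quadratic form $Q$.*

*(a) If the format is not exceptional, $x$ is a saddle point, and $Q$ is negative definite on a subspace of dimension at least $N/1024$.*

*(b) For each of the first seven exceptional formats, there are ln-concave marginals for which $Q$ is positive definite.*

*(c) A $2\times2\times2\times2$ grid is a local minimum if and only if $\mu$ is uniform on a cube. This grid, and the $3\times3$ grid of the uniform distribution on a square, are strict local minima at which $Q$ is singular.*

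Ln-concavity is used through a one-dimensional statement. For an equilibrium $x_1<\dots<x_n$ of a density $f$ on $\mathbb R$, define the thresholds $t_i:=(x_i+x_{i+1})/2$ and the gaps $\delta_i:=x_{i+1}-x_i$. Let $p_i$ be the mass of the $i$-th cell and $\sigma_i^2$ the conditional variance in that cell.

**Theorem 2** *If $f$ is ln-concave then, for $1\le i<n$,*

$$f(t_i)\,\delta_i\ge\sqrt{p_ip_{i+1}}\qquad\text{and}\qquad \sigma_i\sigma_{i+1}\ge\frac{\delta_i^2}{12}.\tag{1}$$

*Both are equalities if the distribution conditioned on the union of the two cells is uniform. Otherwise the second one is strict.*

**Proof of theorem 2: Step 1 (reduction to exponentials):** After an affine change of variable, $t_i=0$, $\delta_i=2$, and $\ln f$ has a supergradient $-s\le0$ at $0$. Let $g_+$ and $g_-$ be the conditional densities of $|\xi|$ in the right and left cells. They have mean 1, and $g_\pm(y)e^{\pm sy}$ is non-increasing on $\mathbb R_+$.

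For $s<1$, let $e_s$ be the density proportional to $e^{-sy}$ on $[0,H]$, where $H<\infty$ is chosen so that the mean is 1. Let $e_1(y):=e^{-y}$ on $\mathbb R_+$. Set

$$\eta(s):=2e_s(0),\qquad w(s):=3\operatorname{Var}(e_s),$$

so that $\eta(0)=w(0)=1$.

Let $s\in\mathbb R$, and let $g$ be a density on $\mathbb R_+$ with mean 1 such that $g(y)e^{sy}$ is non-increasing. We claim that $s\le1$ and

$$2g(0)\ge\eta(s),\qquad 3\operatorname{Var}(g)\ge w(s),\tag{2}$$

the second inequality being strict unless $g=e_s$.

If $s>0$, then $g$ is a mixture of exponentials of rate $s$, truncated or not. Its mean is thus at most $1/s$, with equality only for the untruncated one. Hence $s\le1$, and $g=e_1$ if $s=1$.

If $s<1$ we use the classical argument of sign changes. There is $y_0\in[0,H]$ such that $g-e_s$ is nonnegative on $(0,y_0)$, nonpositive on $(y_0,H)$ and nonnegative beyond $H$. Since masses and means agree,

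$$\operatorname{Var}(g)-\operatorname{Var}(e_s)=\int(y-y_0)(y-H)(g-e_s)\,dy\ge0,$$

with equality only if $g=e_s$. If $g(0)<e_s(0)$, then $g<e_s$ on $[0,H]$ and $\int(y-H)(g-e_s)\,dy>0$, which is impossible. This proves (2).

Applying (2) to $g_+$ and $g_-$ gives

$$\frac{f(t_i)^2\delta_i^2}{p_ip_{i+1}}\ge\eta(s)\eta(-s),\qquad \Big(\frac{12\sigma_i\sigma_{i+1}}{\delta_i^2}\Big)^2\ge w(s)w(-s).$$

It remains to show that $w(s)>\eta(s)$ for $s\ne0$, and that $\eta(s)\eta(-s)\ge1$ on $[0,1]$.

**Step 2 ($w>\eta$):** We have $w(1)=3$ and $\eta(1)=2$. For $s<1$, $s\neq0$, put $h:=sH$ and $q:=1-e^{-h}$. Then

$$s=1-\frac h{e^h-1},\qquad \frac{ds}{dh}=\frac{(h-s)e^{-h}}q>0,\qquad \eta=\frac{2s}q.\tag{3}$$

Let $v:=\int_0^h(z-s)^2e^{-z}dz$, so that $w/\eta=3v/(2s^3)$. As $\int_0^h(z-s)e^{-z}dz=0$, we have $dv/dh=(h-s)^2e^{-h}$. Hence $dv/ds=q(h-s)=e^{-h}-1+h$, and

$$(e^h-1)^2\Big(\frac{dv}{ds}-2s^2\Big)=(h-3)e^{2h}+(2h+7)e^h+e^{-h}-(2h^2+3h+5)=:\Phi(h).$$

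A nonzero sum $\sum_jP_j(h)e^{\lambda_jh}$, with real polynomials $P_j$ and distinct real $\lambda_j$, has at most $\sum_j(1+\deg P_j)-1$ real zeros counted with multiplicity [9, Part V, Problem 75]. So $\Phi$ has at most 7. Their number is even, because $\Phi$ is positive near $\pm\infty$. Since $\Phi(h)=h^6/36+O(h^7)$, it follows that $\Phi>0$ away from $0$. Integrating from $s=0$ gives $v/s^3>2/3$, that is $w>\eta$.

**Step 3 ($\eta(s)\eta(-s)\ge1$):** The quantity $q-s=(1-q)(h-s)$ has the sign of $q$, so $\eta<2$ on $(-\infty,1)$. By (3), $dq/ds=q(1-q)/(q-s)$, which gives

$$\frac{s\eta'}{\eta}=\frac{2(1+s-\eta)}{2-\eta},\qquad \eta(s)=1+\tfrac23s+\tfrac29s^2+\tfrac8{135}s^3+\tfrac8{405}s^4+O(s^5).\tag{4}$$

We first check that

$$1<\eta(s)<\frac{3+s}{3-s}\qquad(0<s<1).\tag{5}$$

The lower bound holds because the only density on $\mathbb R_+$ with mean 1 that is bounded by $1/2$ is $e_0$. The upper bound holds for small $s$, since the right-hand side is $1+\frac23s+\frac29s^2+\frac2{27}s^3+\cdots$. At a first point of contact, (4) would give $\eta'/\eta=2/3$. This is less than the logarithmic derivative $6/(9-s^2)$ of the right-hand side, a contradiction.

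Now let $\Pi(s):=\eta(s)\eta(-s)=1+\frac4{405}s^4+O(s^6)$. Suppose that $\Pi$ returns to 1 at a first point $s\in(0,1)$. There $\eta(-s)=1/\eta$ with $\eta=\eta(s)$, and (4), (5) yield

$$\frac{s\,\Pi'(s)}2=\frac{(\eta-1)\big(3+s-(3-s)\eta\big)}{(2-\eta)(2\eta-1)}>0 .$$

This is impossible at a first return. Hence $\Pi>1$ on $(0,1)$, and $\Pi(1)\ge1$ by continuity. $\diamond$

**Proof of theorem 1: Step 1 (the second order term):** Attach to a scalar equilibrium four quadratic forms on $\mathbb R^n$:

$$P(a):=\sum_ip_ia_i^2,\qquad A(a):=P(a)-\frac14\sum_{i<n}f(t_i)\delta_i(a_i+a_{i+1})^2,$$

$$V(a):=\sum_ip_i\sigma_i^2a_i^2,\qquad L(a):=\sum_{i<n}\frac{f(t_i)}{\delta_i}(a_{i+1}-a_i)^2 .$$

Write $P_k,A_k,V_k,L_k$ for those of $x^k$. Index the grid by $I=(I_1,\dots,I_d)$, and let $u^k=(u^k_I)_I$ be the array of $k$-th coordinates of $u$. We claim that

$$Q(u)=\sum_{k=1}^d\Big(A_k\otimes\bigotimes_{j\ne k}P_j-\sum_{l\ne k}V_k\otimes L_l\otimes\bigotimes_{j\ne k,l}P_j\Big)(u^k),\tag{6}$$

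where a factor with subscript $j$ acts on the index $I_j$. This is a case of the known formula for the Hessian [4, 8]. We give a proof that will also provide the third order term. It only requires the marginal densities to be bounded, continuous at the thresholds, and to have moments of all orders.

Let $\rho:=\|u\|$ and $\varphi_J(\xi):=\|\xi-x_J-u_J\|^2$. Let $I=I(\xi)$ be the unperturbed cell containing $\xi$. Since $x$ is an equilibrium,

$$\int\varphi_{I(\xi)}(\xi)\,\mu(d\xi)=E_N^\mu(x)+\sum_Ip_I\|u_I\|^2,$$

where $p_I$ is the mass of cell $I$.

Let $\tau_k$ be the threshold of $x^k$ nearest to $\xi_k$. For $S\subset\{1,\dots,d\}$, let $I^S$ be the index obtained from $I$ by crossing $\tau_k$ for each $k\in S$. Put

$$m_S:=\min_{S'\subset S}\varphi_{I^{S'}},\qquad D_S:=\sum_{S'\subset S}(-1)^{|S\setminus S'|}m_{S'} .$$

Suppose that $\xi\in[-R,R]^d$, with $R\ge1$ and $R\rho$ small. The perturbation changes each squared distance by $O(R\rho)$, so only the indices $I^S$ can realize the minimum. Therefore $\min_J\varphi_J=\sum_SD_S$, with $D_\emptyset=\varphi_I$.

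For $S\ne\emptyset$ we have $D_S=O(R\rho)$. Moreover, for a suitable constant $C$, $D_S=0$ as soon as $|\xi_k-\tau_k|>CR\rho$ for some $k\in S$. Indeed crossing $\tau_k$ then never helps, and the terms cancel in pairs. Thus

$$\int_{[-R,R]^d}|D_S|\,d\mu=O\big((R\rho)^{|S|+1}\big).\tag{7}$$

Take $R=\rho^{-1/4}$. The sets with $|S|\ge2$ contribute $o(\rho^2)$. Outside $[-R,R]^d$ we have $|\min_J\varphi_J-\varphi_I|\le C\rho\|\xi\|$, whose integral there is $o(\rho^2)$ as well.

There remain the terms $D_{\{l\}}$. Consider the face $\xi_l=t$ between $I$ and its successor $J$ in direction $l$, with gap $\delta$. The function $\varphi_I-\varphi_J$ is affine in $\xi_l$, with slope $2(\delta+u_J^l-u_I^l)$. On the face it equals $Z:=-2\ell+\|u_I\|^2-\|u_J\|^2$, where

$$\ell:=\frac\delta2(u_I^l+u_J^l)+\sum_{k\ne l}(\xi_k-x^k_{I_k})(u_I^k-u_J^k).$$

Near the face, $D_{\{l\}}$ equals $-|\varphi_I-\varphi_J|$ between $t$ and the zero of this affine function, and vanishes elsewhere. If $f_l$ is the density of $\mu^l$, integration in $\xi_l$ therefore gives

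$$-\big(f_l(t)+o(1)\big)\frac{Z^2}{4(\delta+u_J^l-u_I^l)} .\tag{8}$$

The face contributes $-\delta^{-1}f_l(t)\int\ell^2+o(\rho^2)$, the integral being taken over the face against $\bigotimes_{k\ne l}\mu^k$. The variables $\xi_k-x^k_{I_k}$ are independent and centered on the face, so the cross terms of $\ell^2$ vanish. Summing over the faces gives (6).

Define

$$\alpha:=\min_{a\ne0}\frac{A(a)}{V(a)},\qquad \beta:=\max_{b\ne0}\frac{L(b)}{P(b)} .$$

Diagonalizing each $L_l$ in a $P_l$-orthonormal basis splits (6) into blocks $A_k-(\sum_{l\ne k}\lambda_l)V_k$, where $\lambda_l$ runs over the eigenvalues of $L_l$. Hence

$$Q\ge0\iff \alpha_k\ge\sum_{l\ne k}\beta_l\quad\text{for every }k,\tag{9}$$

and $Q$ is positive definite exactly when all these inequalities are strict.

**Step 2 (comparison of cost and gain):** Take $m\ge2$ consecutive indices $j+1,\dots,j+m$ of a scalar equilibrium of a ln-concave density. Let $\theta:=\pi/(m+1)$. Set $z_i:=\sin((i-j)\theta)$ on this window and $z_i:=0$ elsewhere, so that $\sum z_iz_{i+1}=\cos\theta\sum z_i^2$. Put

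$$a_i:=z_i/\sqrt{p_i},\qquad b_i:=(-1)^i\sigma_ia_i .$$

Then $V(a)=P(b)$. By (1) and the inequality $(r+r')^2\ge4rr'$,

$$A(a)\le\sum z_i^2-\sum f(t_i)\delta_i\,a_ia_{i+1}\le(1-\cos\theta)\sum z_i^2,$$

$$L(b)\ge4\sum\frac{f(t_i)}{\delta_i}\sigma_i\sigma_{i+1}a_ia_{i+1}\ge\frac{\cos\theta}3\sum z_i^2 .$$

So $\alpha':=A(a)/V(a)$ and $\beta':=L(b)/P(b)>0$ satisfy

$$\beta'\ge\kappa_m(\alpha'+\beta'),\qquad \kappa_m:=\frac{\cos\frac\pi{m+1}}{3-2\cos\frac\pi{m+1}} .\tag{10}$$

The inequality is strict unless the distribution is uniform on these $m$ cells. We shall use the values

$$\kappa_2=\tfrac14,\qquad \kappa_3=0.4459\ldots,\qquad \kappa_4=0.5854\ldots,\qquad \kappa_6=0.7520\ldots$$

**Step 3 (proof of (a)):** If the format is not exceptional then, after reordering the coordinates, $n_k\ge m_k$ for $k\le e$, where $(m_1,\dots,m_e)$ is one of

$$(2,6),\quad(3,4),\quad(2,2,4),\quad(2,3,3),\quad(2,2,2,3),\quad(2,2,2,2,2).$$

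In each case $\sum_k\kappa_{m_k}>1$.

For each $k\le e$ choose a window of $m_k$ indices, with the associated $a^k,b^k,\alpha_k',\beta_k'$. Let $B:=\sum_{k\le e}\beta'_k$. If $\alpha'_k+\beta'_k\ge B$ for all $k$, summing (10) gives $B>B$. So some $k\le e$ satisfies $\alpha_k'<\sum_{l\le e,\,l\ne k}\beta'_l$.

Move only the $k$-th coordinates of the points, by

$$u^k=a^k\otimes\bigotimes_{l\le e,\ l\ne k}b^l\otimes g,$$

where $g\ne0$ is any function of the remaining indices. Then $Q(u)<0$ by (6). We obtain a negative subspace of dimension $\prod_{k>e}n_k$.

In direction $k$ one can place $\lfloor(n_k+1)/(m_k+1)\rfloor\ge n_k/(2m_k)$ windows separated by unused indices. Since $Q$ only couples equal or adjacent indices, the subspaces given by different choices of windows are $Q$-orthogonal. Their sum has dimension at least $N/\prod_{k\le e}(2m_k)\ge N/1024$.

Finally $Q(u)=1$ when $u^1_I=(-1)^{I_1}$ and $u^k=0$ for $k>1$. So $x$ is a saddle point.

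**Step 4 (proof of (b)):** Dilating a marginal by a factor $r$ divides its $\alpha$ and $\beta$ by $r^2$. In the examples below $\alpha>0$, so we can arrange that $\alpha_k+\beta_k=1$ for all $k$. By (9), it is then enough to have $\sum_k\gamma_k<1$, where $\gamma:=\beta/(\alpha+\beta)$.

The numbers $\alpha,\beta$ do not change when $f$ is multiplied by a constant. For $f=1$ on $n$ cells of unit length, $V=P/12$ and $L$ is the Laplacian of a path. Hence

$$\alpha=12\sin^2\frac\pi{2n},\qquad \beta=4\cos^2\frac\pi{2n}.\tag{11}$$

These extrema are attained only at multiples of $a_i=\sin\frac{(2i-1)\pi}{2n}$ and $b_i=(-1)^ia_i$ respectively. In particular $\gamma=1/4$ for $n=2$, and $\gamma<2/3$ for $n=4$. All seven formats follow once we find a density with $\gamma<3/4$ for $n=5$, and one with $\gamma<1/2$ for $n=3$.

Let $\lambda:=\ln\frac32$, $t_1:=1-2\lambda$ and $t_2:=1-\lambda$. Let $h=0.469375\ldots$ solve $1-h/(e^h-1)=3\lambda-1$. Take

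$$f(\xi):=3e^{t_1-|\xi|}\quad\text{on }[-t_2-h,\ t_2+h].$$

By (3), the points $0,\ \pm2t_1,\ \pm2\lambda$ form an equilibrium. Its thresholds are $\pm t_1$ and $\pm t_2$, where $f$ equals 3 and 2. The corresponding gaps are $2-4\lambda\approx0.378140$ and $6\lambda-2\approx0.432791$. Elementary integration gives:

| cell | central | intermediate | outer |
|---|---|---|---|
| $p$ | 1.248752 | 1 | 0.749214 |
| $p\sigma^2$ | 0.0141814 | 0.0135883 | 0.0136050 |

The forms are tridiagonal, so positivity is checked by Gaussian elimination from both ends toward the center. We do this for $f$, and for its restriction to $[-t_2,t_2]$ with the three central points. The rounded pivots are:

| $n$ | form | outer | intermediate | central |
|---|---|---|---|---|
| 5 | $A-7.88\,V$ | 0.4256 | 0.2829 | 0.0012 |
| 5 | $23.6\,P-L$ | 13.06 | 9.41 | 0.23 |
| 3 | $A-21\,V$ | | 0.4310 | 0.0105 |
| 3 | $21\,P-L$ | | 13.07 | 0.72 |

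All are positive. For $n=5$ we get $3\alpha>23.64>\beta$, so $\gamma<3/4$. For $n=3$ we get $\alpha>21>\beta$, so $\gamma<1/2$.

**Step 5 (the third order term):** Let $\mu$ be Lebesgue measure on a box made of unit cells. Call *ridge* a face $F$ of codimension 2 shared by four cells. Label these cells $J=J(\varepsilon,\varepsilon')$ by the signs of the two coordinates $y,z$ transverse to $F$, measured from $F$. For $\xi\in F$ write

$$2\,(x_J-\xi\,|\,u_J)=w_0+a\varepsilon+b\varepsilon'+c\,\varepsilon\varepsilon' .\tag{12}$$

This defines $w_0,a,b,c$ as linear forms in $u$ depending on $\xi$. We claim that, for some cubic form $\Gamma$,

$$E_N^\mu(x+u)=E_N^\mu(x)+Q(u)+\Gamma(u)+K(u)+O(\rho^4),\qquad K(u):=\frac43\sum_F\int_F|c|^3 .\tag{13}$$

When $d=2$ a ridge is a point, and $\int_F$ means evaluation there.

We can now keep $R$ fixed in Step 1. By (7), the sets with $|S|\ge3$ contribute $O(\rho^4)$. Formula (8) holds without the $o(1)$, so the sets with $|S|\le1$ contribute a function that is analytic near $u=0$.

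For $|S|=2$, $D_S$ is supported where $y,z=O(\rho)$ near a ridge. There, up to a common summand and an error $O(\rho^2)$, the four functions $\varphi_J$ are

$$\psi_{\varepsilon\varepsilon'}=-\varepsilon(y-a)-\varepsilon'(z-b)+c\,\varepsilon\varepsilon' .$$

The common summand does not affect $D_S$, and the error changes its integral by $O(\rho^4)$. For the functions $\psi$ one has $D_S=\min\psi-G$, where

$$G=-|y-a-c\varepsilon'|-|z-b-c\varepsilon|-c\,\varepsilon\varepsilon',\qquad \varepsilon=\operatorname{sgn}y,\quad \varepsilon'=\operatorname{sgn}z .$$

Let $\tilde G$ be the same expression with $\varepsilon=\operatorname{sgn}(y-a)$ and $\varepsilon'=\operatorname{sgn}(z-b)$. Over a large square $[-T,T]^2$, the three terms give $\iint(\tilde G-G)=4abc+4abc-4abc$. On the other hand, $\min\psi-\tilde G$ equals

$$2\min\big((|c|-|y-a|)_+,\ (|c|-|z-b|)_+\big)$$

on the two quadrants where $c(y-a)(z-b)>0$, and vanishes on the other two. Hence $\iint D_S\,dy\,dz=4abc+\frac43|c|^3$, which proves (13).

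**Step 6 (proof of (c)):** Suppose that a $2\times2\times2\times2$ grid is a local minimum. Summing (9) gives $\sum\alpha_k\ge3\sum\beta_k$. By (10), $\alpha_k\le3\beta_k$, strictly unless $\mu^k$ is uniform. So every $\mu^k$ is uniform and $\alpha_k=3\beta_k$. Then (9) forces the $\beta_k$ to be equal, so the four supports have the same length.

Conversely, consider this cube or the $3\times3$ square, with unit cells and centered at 0. By (11), equality holds in (9) for every $k$. Thus $Q\ge0$ has a nontrivial kernel $\mathcal N$. We show that $\Gamma=0$ on $\mathcal N$ and that $K>0$ on $\mathcal N\setminus\{0\}$.

- *The square.* The kernel consists of the $u$ with $u^1=r_1\,(1,2,1)\otimes(1,-2,1)$ and $u^2=r_2\,(1,-2,1)\otimes(1,2,1)$, for $r\in\mathbb R^2$. The symmetry $\xi\mapsto-\xi$ maps the configuration $x+u$ onto $x-u$. At the four ridges, (12) gives $c=\frac94(\pm r_1\pm r_2)$, with all four choices of signs. So $K(u)=0$ only if $r=0$.

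- *The cube.* The points are $x_\varepsilon=\varepsilon/2$ for $\varepsilon\in\{\pm1\}^4$. The kernel consists of the $u$ with $u^k_\varepsilon=r_k\prod_{l\ne k}\varepsilon_l$, for $r\in\mathbb R^4$. The reflection $\xi_1\mapsto-\xi_1$ maps $x+u$ onto $x-u$. On the ridge $\xi_1=\xi_2=0$, $0<\xi_3,\xi_4<1$, we find $c=r_1+r_2+r_3(1-2\xi_3)+r_4(1-2\xi_4)$. So $K(u)=0$ forces $r_3=r_4=0$, and likewise $r_1=r_2=0$.

In both cases $u\mapsto E_N^\mu(x+u)$ is even on $\mathcal N$. Since $K$ is even and $\Gamma$ is odd, (13) shows that $\Gamma$ vanishes on $\mathcal N$.

Now write $u=u_0+u_1$ with $u_0\in\mathcal N$ and $u_1\perp\mathcal N$. We have $(\Gamma+K)(u)=K(u_0)+O(\rho^2\|u_1\|)$. So, for some $c_0>0$,

$$E_N^\mu(x+u)-E_N^\mu(x)\ge2c_0\|u_1\|^2+c_0\|u_0\|^3-C\rho^2\|u_1\|-C\rho^4\ge c_0\big(\|u_1\|^2+\|u_0\|^3\big)-C'\rho^4 .$$

This is positive for small $u\ne0$. $\diamond$

**Remark:** The two degenerate minima attract the mean flow $\dot x=-\nabla E_N^\mu(x)$ of the VQ algorithm. Indeed, on a cube $E_N^\mu$ is semi-algebraic, and it is $C^1$ near $x$, so it has finitely many critical values there. A strict local minimum is then an isolated critical point, and $E_N^\mu$ is a strict Lyapunov function around it.

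**A counter-example without ln-concavity:** The periodic densities used in [7] to destabilize a scalar equilibrium can also stabilize any grid. Let $g$ be a positive continuous probability density on $[0,1]$ with $g(y)=g(1-y)$. Let $\mu^k$ have density $g(n_ky-\lfloor n_ky\rfloor)$ on $[0,1]$, and take the equilibrium $x^k_i=\frac{2i-1}{2n_k}$. Then

$$A_k\ge(1-g(0))P_k,\qquad V_k\le\frac{P_k}{4n_k^2},\qquad L_k\le4n_k^2\,g(0)P_k .$$

By Step 1, $Q$ is positive definite as soon as $g(0)<\min_kn_k^2/\sum_ln_l^2$. So every format, in every dimension, is a strict local minimum for some positive continuous product density on the unit cube.

**Examples:**

- For the uniform distribution on $[0,1]^d$, Theorem 1, (9) and (11) show that the locally minimal grids are exactly $2\times2$, $3\times3$, $2\times2\times2$ and $2\times2\times2\times2$.
- For the uniform distribution on a rectangle, the $2\times5$ grid is always a saddle point. Indeed (9) and (11) would require $9\tan^2(\pi/10)\ge1$, and this number is $0.950\ldots$
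- For Normal marginals, every grid is a saddle point, except possibly $2\times2$ with equal variances. For $\mathcal N(0;1)$ one has $p_ix_i=f(t_{i-1})-f(t_i)$, with $t_0=-\infty$ and $t_n=+\infty$. This gives $L(x)=P(x)$ and $A(\mathbf 1)=1-P(x)=V(\mathbf 1)$, so $\alpha\le1\le\beta$. Moreover $\beta>1$ when $n\ge3$: a maximizer of $L/P$ alternates in sign by the Perron–Frobenius theorem, whereas $x$ is increasing. The claim follows from (9) applied to a coordinate of largest variance.

Theorem 1 also yields a uniform version of the practitioners' rule, recalled in [7], that vector quantization improves on parallel scalar quantization.

**Corollary 3** *There is a universal constant $c>0$ such that, for every $d\ge2$, every product $\mu$ of $d$ ln-concave densities and every grid $x$ of non-exceptional format,*

$$\min_{(\mathbb R^d)^N}E_N^\mu\le(1-c)\,E_N^\mu(x).$$

**Proof:** Write $\mathcal E_n(\nu):=\min E_n^\nu$. If $\nu$ has infinite support, the minimizers are equilibria and $\mathcal E_n(\nu)$ is strictly decreasing in $n$ [5, Section 4].

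Fix first a non-exceptional format, and consider the ratio $\mathcal E_N(\mu)/\sum_k\mathcal E_{n_k}(\mu^k)$. We may assume that the marginals are centered and that their largest variance is 1. We also allow Dirac masses as marginals. Ln-concave laws, Dirac masses included, are closed under weak limits, and the centered ones with variance at most 1 have uniformly bounded fourth moments [2]. So our set of $d$-tuples is compact for the Wasserstein distance $W_2$.

The ratio is continuous on this set, because $\sqrt{\mathcal E_n}$ is 1-Lipschitz for $W_2$ and the denominator is positive. It is also less than 1 everywhere. If no marginal is a Dirac mass, this is Theorem 1(a). Otherwise the denominator is the distortion of a set of at most $N/2$ points. Hence the supremum of the ratio is less than 1.

Choose $c$ valid for the finitely many non-exceptional formats with $d\le9$ and all $n_k\le11$. For any non-exceptional format with $d\le9$, cut each direction with $n_k\ge12$ into runs of 6 to 11 consecutive cells. This divides space into boxes. In each box the conditional law is a ln-concave product, and $x$ restricts to a grid with one of those finitely many formats. Replacing each restricted grid by an optimal quantizer of the same size gains the factor $1-c$.

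If $d\ge10$, split the coordinates into groups of 5 to 9. No group has an exceptional format. Take the product of the improved quantizers of the groups, whose distortions add up. $\diamond$

**Remark:** The constant $c$ comes from compactness, and we have no explicit value for it. We also do not determine which of the eight exceptional formats can be global minima.
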